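# Adaptive Multi-stage Newton Iteration for Continual Learning under Unknown Drift and Task Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2025) give the rate $\sqrt{p/K}$ and a normal limit for a multi-stage Newton estimator of a $p$-dimensional parameter, computed from $K$ batches whose tasks are independent draws from one distribution. We extend both conclusions to streams whose tasks drift and whose order is chosen by an adversary who sees the data. Our estimator corrects Taylor summaries of past losses with a replay buffer, and reallocates the buffer as the estimate moves. It needs no knowledge of the drift or the order. On stationary streams a polylogarithmic buffer suffices. On non-stationary streams we bound the additional error in terms of memory, dimension, smoothness, drift and reordering, and we prove a lower bound for all one-pass algorithms. The terms due to drift and reordering match up to a logarithmic factor, which is bounded once $p\ge\log\log K$.

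## 1 Introduction

A continual learner sees its data once and can keep little of them. Its natural benchmark is the estimator trained on all batches together, and catastrophic forgetting is the distance by which it misses that benchmark. Two common remedies are quadratic summaries of past losses (Kirkpatrick et al., 2017) and replay of stored examples.

Lu et al. (2025) put this problem in statistical form by treating task parameters as random effects. Their multi-stage Newton iteration (MSNI) stores the first $K^{\alpha_0}$ batches and updates at times $K^{\alpha_1}<\dots<K^{\alpha_T}=K$. Their main result, Theorem 4.3, states the rate $\sqrt{p/K}$ when $p=o(K^{\alpha_0})$ and $pK^{\alpha_t-2\alpha_{t-1}}\to0$. It states asymptotic normality when also $p^2K^{1-2\alpha_{T-1}}\to0$.

That result relies on the beginning of the stream being representative of the whole. Forgetting is most serious when this fails, for instance when tasks drift or arrive sorted. We remove the requirement and determine what its removal costs.

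- **A guarantee for individual streams.** We bound the distance to the pooled estimator by $\rho V$, up to a term of order $1/K$. Here $\rho$ depends on the memory and $V\le1$ measures the non-stationarity of the realized stream. The algorithm does not know $V$, and no stochastic model is needed (Theorem 4.2).
- **Rate and normality under drift and reordering.** We obtain both conclusions of Lu et al. under explicit memory conditions, with the asymptotic variance of the pooled estimator. For stationary streams, $O(\log^4K)$ stored batches suffice, and the conditions on the update times reduce to $p\log(2p)=o(K)$ for the rate and $p^2=o(K)$ for normality (Theorem 4.3).
- **Optimality.** We prove a corresponding lower bound for every one-pass algorithm, even one that knows the amount of drift and reordering (Theorem 4.4). For example, fix $p$, assume Lipschitz Hessians, and let the drift be $\delta$ and the displacement of the order be $B$. Then root-$K$ inference takes $(K\delta^4+B)^{p/(p+4)}$ bits, up to logarithmic factors, for batches of polylogarithmic size.

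Proofs are in the Appendix.

## 2 Related Work

For stationary streams, first-order equivalence to the pooled estimator is achieved by streaming SVRG (Frostig et al., 2015) and renewable estimation (Luo and Song, 2020). Ham et al. (2026) treat sparse high-dimensional M-estimation with identically distributed observations. Within continual learning, Zhao et al. (2024) analyze linear regression, and Peng et al. (2026) give recovery guarantees for replay with dependent tasks. Nair et al. (2026) reproduce joint training for quadratic losses, and for quadratic surrogates of other losses.

For general strongly convex losses in arbitrary order, the standard method keeps a uniform sample (Andoni et al., 2020). A sample of size $M$ gives parameter error of order $M^{-1/2}$, so it saves nothing at the accuracy $o(K^{-1/2})$ that efficient inference requires. Huggins et al. (2017) use polynomial summaries for generalized linear models. Li et al. (2023) combine local moment matching with sampling to obtain nearly optimal sketches of power and hinge losses in fixed dimension. Our dimension exponent has the same form as theirs, and is also familiar from Monte Carlo integration (Heinrich and Sindambiwe, 1999). Those results concern the worst case. What is new here is the sharp dependence on the amount of non-stationarity, attained without knowing it and with diverging dimension.

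Several ingredients are borrowed. Taylor polynomials serve as control variates in Bardenet et al. (2017) and Gower et al. (2018). Daxberger et al. (2023) combine regularization and replay to reconstruct past gradients. Weighted reservoir sampling is due to Chao (1982). Our reordering model is a variant of the bounded adversary of Guha and McGregor (2009), and its analysis uses the resilience idea of Steinhardt et al. (2018).

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $\mathbb B(x,r)$ for a closed ball, $[n]=\{1,\dots,n\}$, and $\mathbf I$ for the identity. The gradient and Hessian of $L$ are $\dot L$ and $\ddot L$. For $A\succ0$, let $\|x\|_A^2=x^\top Ax$, and let $\Pi_A$ be the projection onto the parameter set $\Theta$ in this norm. Put $\|X\|_{L^s}=(\mathbb E\|X\|^s)^{1/s}$. Constants $c,C$ may depend on the fixed quantities $s,R,\mu,\kappa$ below, but not on $p$ or $K$.

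### 3.2 Problem Setup

There are $K$ independent batches, whose laws may differ. Batch $k$ has loss
$$L_k^\circ(\theta)=\frac1{n_k}\sum_{i=1}^{n_k}l(X_{(k,i)},Y_{(k,i)},\theta),\qquad \theta\in\Theta\subset\mathbb R^p .$$
The target $\theta^*$ minimizes $\sum_k\mathbb EL_k^\circ$, where the expectation includes any random task effect. The pooled estimator $\tilde\theta$ minimizes $\sum_kL_k^\circ$. Put
$$g_k=\dot L_k^\circ(\theta^*),\qquad H_k=\ddot L_k^\circ(\theta^*),\qquad \Sigma=K^{-1}\sum_k\mathbb EH_k .$$
The **drift** is $\delta=\max_k\|\mathbb Eg_k\|$.

The learner receives $L_k=L^\circ_{\pi(k)}$ for $k=1,\dots,K$. The permutation $\pi$ may depend on all the data, but not on the learner's random choices. It has **displacement** at most $B$ if
$$\max_k|\pi([k])\setminus[k]|\le B .$$
This allows moving every batch by up to $B$ places, or moving $B$ batches anywhere. Taking $B=K$ allows every order. The theory of Lu et al. concerns the case $\delta=B=0$.

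## 4 Adaptive Multi-stage Newton Algorithm

### 4.1 Assumptions

**Assumption 4.1 (Convexity and smoothness).** The set $\Theta$ is closed and convex with diameter at most $R$, where $R\ge1$. For a fixed integer $s\ge2$, each $L_k$ is convex and $s$ times differentiable on a neighborhood of $\Theta$. Both $\nabla^2L_k$ and $\nabla^sL_k$ are $C_k$-Lipschitz on $\Theta$, where $C_k$ is a positive integer computed from the batch. We write $C_k^\circ$ for the constant of $L_k^\circ$.

**Assumption 4.2 (Curvature and moments).** For a constant $\kappa\ge1$, we have $\mathbb B(\theta^*,1/\kappa)\subset\Theta$ and $\sum_k\mathbb Eg_k=0$. For all $k$ and all $\theta$ in this ball,
$$\mathbb EH_k\succeq\mathbf I/\kappa,\qquad \mathbb E(C_k^\circ)^2\le\kappa^2,\qquad \mathbb E\|\dot L_k^\circ(\theta)\|^2\le\kappa^2p .$$

**Assumption 4.3 (Lindeberg condition).** For the unit vector $v$ of interest, $\sigma_v^2=K^{-1}\sum_k\operatorname{Var}(v^\top\Sigma^{-1}g_k)$ is bounded away from zero. The array $v^\top\Sigma^{-1}(g_k-\mathbb Eg_k)$ satisfies Lindeberg's condition.

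For $s=2$, the conditions on the losses in Assumptions 4.1 and 4.2 follow from Assumptions 4.1–4.4 of Lu et al., read with uniform constants. We need neither their exponential tails nor their moment condition on Hessian entries. We make interiority of $\theta^*$ and nondegeneracy of $\sigma_v$ explicit. Remark 4.2 removes the bound on $\Theta$ in their setting.

Tails affect the cost of reordering. Fix $r\ge2$, and let $\tau$ bound the $L^r$ norms of $C_k^\circ$, $u^\top g_k$ and $u^\top H_ku$ over all $k$ and unit vectors $u$. We allow $\tau$ to grow. For $r=2$ one may always take $\tau=O(\sqrt p)$, by Step 1 of Appendix C.

### 4.2 One-stage Newton Iteration with Replay

There are two memory parameters: a buffer size $M\ge\log^4K$ and a mesh $h\in(0,1]$. Define
$$\rho=h^s/\sqrt M .$$

**Stages.** Let $\Lambda_k=C_1+\dots+C_k$. Stage $t\ge0$ is the possibly empty set $\mathcal S_t=\{k:2^{t-1}<\Lambda_k\le2^t\}$. Its weight is $W_t=\sum_{k\in\mathcal S_t}C_k$. The stage containing batch $K$ is denoted by $T$. Each stage has an anchor $a_t\in\Theta$, fixed before the stage starts.

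**Tables.** Let $\mathcal N_1=\{0\}$. For $h<1$, let $\mathcal N_h$ consist of $0$ and a minimal $h2^{-j-1}R$-net of $\mathbb B(0,2^{-j}R)$ for each integer $0\le j\le\log_2(RK)$. Then $|\mathcal N_h|\le C(5/h)^p\log K$. Every $x$ with $\|x\|\le R$ is within $\max(h\|x\|,1/K)$ of $\mathcal N_h$.

The nodes of stage $t$ are the Euclidean projections of $a_t+\mathcal N_h$ onto $\Theta$. For $k\in\mathcal S_t$, let $P_k(\theta)$ be the Taylor polynomial of $\dot L_k$ of degree $s-1$ about the node nearest to $\theta$, with a fixed rule for ties. Taylor's theorem gives
$$\|\dot L_k(\theta)-P_k(\theta)\|\le C_k\big(h^s\|\theta-a_t\|^s+1/K\big),\qquad\theta\in\Theta, \tag{1}$$
with a factor $s!$ to spare. The table of the stage stores the Taylor coefficients at each node, summed over $k\in\mathcal S_t$. For $s=2$ and $h=1$ this is one gradient and one Hessian, as in MSNI.

**Buffers.** A draw from stage $t$ is batch $k\in\mathcal S_t$ with probability $C_k/W_t$. It is maintained in one pass: an arriving batch replaces the held one with probability equal to its share of the stage weight so far.

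Let $I=\lceil\log^2K\rceil$. A buffer of **level** $\ell>0$ consists of independent draws arranged in $I$ groups, where group $i$ has
$$\big\lceil \ell/(I-i+1)^2+\log K\big\rceil$$
draws. It holds at most $2\ell+O(\log^3K)$ batches. Its level is lowered by deleting the last draws of each group.

If group $i$ of stage $t$ holds batches $k_1,\dots,k_m$, define
$$G_{t,i}(\theta)=\sum_{k\in\mathcal S_t}P_k(\theta)+\frac{W_t}{m}\sum_{j=1}^m\frac{\dot L_{k_j}(\theta)-P_{k_j}(\theta)}{C_{k_j}} . \tag{2}$$
This is unbiased for $\sum_{k\in\mathcal S_t}\dot L_k(\theta)$. For an empty stage, set $G_{t,i}=0$.

> **Algorithm 1 (Newton iteration with replay).**
> The input is a set $\mathcal T$ of stages, with their tables and independent buffers of levels $\ell_t$. Let $u=\max\mathcal T$.
> 1. Set $A=2^{-u}\sum_{t\in\mathcal T}\sum_{k\in\mathcal S_t}\ddot L_k(a_t)+3R\,\mathbf I$ and $\vartheta_0=a_u$.
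> 2. For $i=1,\dots,I$, set $\vartheta_i=\Pi_A\big[\vartheta_{i-1}-2^{-u}A^{-1}\sum_{t\in\mathcal T}G_{t,i}(\vartheta_{i-1})\big]$.
> 3. Return $\vartheta_I$.

We apply this routine to one stage at a time, and once at the end to all stages.

**Theorem 4.1.** Fix the data, anchors and levels, and let Assumption 4.1 hold. Put $\mathcal L=2^{-u}\sum_{t\in\mathcal T}\sum_{k\in\mathcal S_t}L_k$. Suppose that $b\in\Theta$ satisfies $\mu\mathbf I\preceq\ddot{\mathcal L}(b)\preceq K^4\mathbf I$, with $\mu\in(0,1]$. For $K\ge K_0(s,R,\mu)$,
$$\|\vartheta_I-b\|_{L^s}\le C\big(\|\dot{\mathcal L}(b)\|+\nu+1/K\big),\qquad 
\nu^2=h^{2s}\sum_{t\in\mathcal T}\frac{4^{t-u}\|a_t-b\|^{2s}}{\ell_t}.$$

### 4.3 Multi-stage Newton Iteration with Adaptive Replay

Theorem 4.1 suggests giving the most replay to heavy stages whose anchors are far from the final answer. That answer is unknown while the stream runs, and deleted batches cannot be recovered. We use the observed movement of the anchors instead. Put
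$$y_j=2^j\|a_{j+1}-a_j\|^s,\qquad Y_u=1+\sum_{j<u}y_j,\qquad\beta=3/4 .$$
During stage $u$, the buffer of each stage $t\le u$ has level
$$\ell_{t,u}=M\Big(\sum_{j=t}^{u-1}\beta^{j-t}\frac{y_j}{Y_u}+\sum_{j\ge u}\beta^{j-t}\Big). \tag{3}$$
The first sum responds to movement already seen. The second is a reserve against future movement.

The coefficient of each $\beta^{j-t}$ is nonincreasing in $u$. Summing the geometric series, we therefore have
$$\ell_{t,u+1}\le\ell_{t,u},\qquad \ell_{u,u}=4M,\qquad\sum_{t\le u}\ell_{t,u}\le20M. \tag{4}$$
So the rule never needs a deleted batch.

> **Algorithm 2 (Adaptive MSNI).** Start from any $a_0\in\Theta$.
> 1. During stage $u$, build its table, a temporary buffer of level $M$, and an independent permanent buffer of level $4M$.
> 2. When a batch from a later stage arrives, close stage $u$ before processing that batch. Compute $a_{u+1}$ by Algorithm 1 with $\mathcal T=\{u\}$ and the temporary buffer, then discard that buffer. If the stage is empty, set $a_{u+1}=a_u$. Lower the permanent buffers to the levels $\ell_{t,u+1}$.
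> 3. After batch $K$, return the output $\hat\theta$ of Algorithm 1 with $\mathcal T=\{0,\dots,T\}$ and the permanent buffers.

To measure non-stationarity, fix $\mu\in(0,1]$ and a reference point $b\in\Theta$. If $\sum_{k\in\mathcal S_t}\ddot L_k(b)\succeq\mu2^t\mathbf I$, set
$$d_t(b)=\min\Big\{1,\ 2^{-t}\Big\|\sum_{k\in\mathcal S_t}\dot L_k(b)\Big\|\Big\}.$$
Otherwise set $d_t(b)=1$. Define
$$V(b)=\|\tilde\theta-b\|^s+\sum_{t<T}2^{t-T}d_t(b)^s .$$
In every order, $V(\tilde\theta)\le1$.

**Theorem 4.2.** Consider any fixed stream that satisfies Assumption 4.1 and
$$\sum_k\dot L_k(\tilde\theta)=0,\qquad \mu K\mathbf I\preceq\sum_k\ddot L_k(\tilde\theta)\preceq K^3\mathbf I,\qquad\Lambda_K\le K/\mu. \tag{5}$$
Algorithm 2 stores $O(M)$ batches and $O(p^s|\mathcal N_h|\log K)$ numbers. For $K\ge K_0(s,R,\mu)$ and every $b\in\Theta$,
$$\mathbb E\|\hat\theta-\tilde\theta\|\le C\{\rho V(b)+1/K\},$$
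where the expectation is over the draws.

We now return to the model of Section 3.2. Let
$$\Delta=\min\big\{1,\ \delta^s+\tau(B/K)^{1-1/r}+\varepsilon_K\big\},\qquad
\varepsilon_K=\begin{cases}p\log^2K/K,&B=0,\\ \sqrt{p\log(2p)/K},&B\ge1.\end{cases}$$

**Theorem 4.3.** Let Assumptions 4.1 and 4.2 hold, and let $p\log(2p)=o(K)$. For every order of displacement at most $B$,
$$\|\hat\theta-\tilde\theta\|=O_p(\rho\Delta+1/K),\qquad\|\hat\theta-\theta^*\|=O_p\big(\sqrt{p/K}+\rho\Delta\big).$$
For every deterministic unit vector $v$,
$$v^\top(\hat\theta-\theta^*)=-\frac1K\sum_kv^\top\Sigma^{-1}g_k+O_p(p/K+\rho\Delta).$$
If also Assumption 4.3 holds, $p^2=o(K)$ and $\sqrt K\rho\Delta\to0$, then
$$\frac{\sqrt K\,v^\top(\hat\theta-\theta^*)}{\sigma_v}\xrightarrow{d}\mathbf N(0,1).$$

**Remark 4.1.** The algorithm does not use $\delta,B,r,\tau,\kappa$ or $\mu$. If $\delta=B=0$, the choice $h=1$, $M=\log^4K$ gives $\rho\Delta\le p/K$. The rate then holds for $p\log(2p)=o(K)$ and the normal limit for $p^2=o(K)$. The respective growth conditions of Lu et al. imply these. In their model, $\sigma_v^2$ is their between-task variance plus a within-batch term proportional to $K^{-1}\sum_kn_k^{-1}$.

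**Remark 4.2.** Suppose $\delta=B=0$ and the diameter of $\Theta$ is not bounded. As in Lu et al., hold the first $N$ batches and minimize their total loss. Any $N$ with $p\log(2p)=o(N)$ will do, including their $K^{\alpha_0}$. Run Algorithm 2 from the first batch, on the part of $\Theta$ within distance one of this minimizer. Step 2 of Appendix C does not use boundedness, and shows that this set contains $\theta^*$ and $\tilde\theta$ with probability tending to one. Since Theorem 4.2 holds conditionally on the data, Theorem 4.3 remains valid.

**Remark 4.3.** Formula (2) transports old gradients to the current point. The recursion printed in the August 2025 version of Lu et al. omits this step, which is needed even for stationary streams. Take $p=1$, the loss $(y-\theta)^2/2$, independent standard normal batch means, and $(\alpha_0,\alpha_1,\alpha_2)=(0.5,0.9,1)$. Their growth conditions hold. If $\bar y_t$ averages the first $\lfloor K^{\alpha_t}\rfloor$ batch means, that recursion returns
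$$\bar y_2+\frac{\lfloor K^{0.9}\rfloor}{K}(\bar y_1-\bar y_0),$$
whose error has order $K^{-0.35}$.

### 4.4 Optimality

An *$S$-bit algorithm* keeps one of $2^S$ states between batches. Its update is an arbitrary function of the state, the current batch, the time and a random seed. Its output is an arbitrary function of the final state and the seed.

**Theorem 4.4.** Suppose that each batch is encoded by $q$ bits.

(a) Let the hypotheses of the first part of Theorem 4.3 hold, and let the derivatives of the losses up to order $s$ be bounded on $\Theta$ by a fixed power of $K$. If $S\ge C(q+p^s)\log^4K$, an $S$-bit version of Algorithm 2 satisfies Theorem 4.3 with
$$\rho\le C\sqrt{q/S}\;S^{-s/p}(\log K)^{3s/p}.$$

(b) Let $p\ge1$, $K\ge2$, $r\ge2$, $0\le\delta\le1$, $0\le B\le K$ and $2\log_2(400S)\le q\le S$. Put $\Delta_0=\delta^s+(B/K)^{1-1/r}$. There are a loss and a finite family of streams, with drift at most $\delta$ and displacement at most $B$, that satisfy Assumptions 4.1 and 4.2 with $R=4$ and $\kappa=\tau=9$, and have the following property. For every $S$-bit algorithm with output $\check\theta$, some stream in the family has
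$$\mathbb P\Big(|e_1^\top(\check\theta-\theta^*)|\ge c\,\Delta_0\sqrt{q/S}\;S^{-s/p}\Big)\ge\frac1{64},$$
where $c>0$ depends only on $s$.

**Remark 4.4.** When $\tau=O(1)$ and $\varepsilon_K=O(\Delta_0)$, the term $\rho\Delta$ matches this lower bound within a factor $C(\log K)^{3s/p}$. For $p\ge\log\log K$, not knowing the drift and the order therefore costs only a constant factor. Whenever the lower bound is of larger order than $K^{-1/2}$, the streams in (b) also satisfy Assumption 4.3 for $v=e_1$.

## 5 Examples

We work in the setting of Theorem 4.4, with $\tau=O(1)$, $\delta\le1$ and $5\log_2K\le q\le K$. Impossibility statements refer to the worst case over the assumptions.

**Case 1: Fixed dimension.** Let $q$ be polylogarithmic in $K$, and put $S^*=(1+K\Delta_0^2)^{p/(p+2s)}$. By (a), $S^*(\log K)^{O(1)}$ bits give the normal limit. By (b), no algorithm with $q\le S=o(S^*)$ is root-$K$ consistent. For $s=2$ the thresholds are as follows.

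| Stream | Memory, up to logarithmic factors |
|---|---|
| Drift $\delta$ | $1+(K\delta^4)^{p/(p+4)}$ |
| Displacement $B$, two moments | $1+B^{p/(p+4)}$ |
| Displacement $B$, $r$ moments | $1+(B^{2-2/r}K^{2/r-1})^{p/(p+4)}$ |
| Arbitrary order | $K^{p/(p+4)}$ |

**Case 2: Diverging dimension.** Take $h=1$ and $r=s=2$, so that each table is one gradient and one Hessian. For $p^2=o(K)$, the normal limit holds when $M\ge\log^4K$ is of larger order than $K\delta^4+B+p\log(2p)$. The rate $\sqrt{p/K}$ holds in every order with $M=K/p+\log^4K$.

**Case 3: A dimension threshold.** In arbitrary order, root-$K$ inference from a vanishing fraction of the data, $S=o(Kq)$, is possible if and only if $p=o(\log K)$.

If $p=o(\log K)$, take $M=K^{1-1/(2p)}$ and $h=K^{-1/(2p)}$. Then $M=o(K)$, the tables take $K^{1/2+o(1)}$ bits, and $\sqrt K\rho=K^{(1-2s)/(4p)}\to0$.

Conversely, suppose $p\ge c\log K$ along a subsequence. We may assume $q\le S\le K^2$, so $S^{-s/p}$ is bounded away from zero. Part (b) then gives an error of order at least $\sqrt{q/S}$, which is of larger order than $K^{-1/2}$.

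## 6 Conclusion

With an adaptively allocated replay buffer, multi-stage Newton iteration keeps its rate and normal limit under unknown drift and task order, at nearly the smallest possible memory.

Some limitations remain. The algorithm uses $O(\log K)$ stages, whereas MSNI uses a fixed number. Normality still requires $p^2=o(K)$, the usual barrier for estimators without bias correction (Lin et al., 2024). The lower bound uses a constructed loss, so particular models may need less memory. It also does not cover the term $\varepsilon_K$ or the dependence on a growing $\tau$.

## Appendix

### A. Proof of Theorem 4.1

The stages in $\mathcal T$ have total weight at most $2^u$. Hence $\ddot{\mathcal L}$ is $1$-Lipschitz, and for every $\theta\in\Theta$,
$$\ddot{\mathcal L}(\theta)+R\,\mathbf I\preceq A\preceq\ddot{\mathcal L}(\theta)+5R\,\mathbf I. \tag{6}$$
This remains true if each stored $\ddot L_k(a_t)$ has a symmetric error of norm at most one. In particular, $A\succeq\mathbf I$.

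For $\theta\in\Theta$, write $\dot{\mathcal L}(\theta)-\dot{\mathcal L}(b)=Q(\theta-b)$, where $Q=\int_0^1\ddot{\mathcal L}(b+x(\theta-b))\,dx$. Convexity and the Lipschitz bound give
$$Q\succeq\int_0^1(\mu-xR)_+\,dx\;\mathbf I=\frac{\mu^2}{2R}\mathbf I .$$
By (6), $2\gamma A\preceq Q\preceq A$ with $2\gamma=(1+10R^2/\mu^2)^{-1}$. Thus $\mathbf I-A^{-1}Q$ contracts $\|\cdot\|_A$ by the factor $1-2\gamma$.

Let $\xi_i=2^{-u}\sum_tG_{t,i}(\vartheta_{i-1})-\dot{\mathcal L}(\vartheta_{i-1})$. The projection is nonexpansive and $\|A^{-1}x\|_A\le\|x\|$, so
$$\|\vartheta_i-b\|_A\le(1-2\gamma)\|\vartheta_{i-1}-b\|_A+\|\dot{\mathcal L}(b)\|+\|\xi_i\|. \tag{7}$$

We use Pinelis (1994, Theorem 3.5): independent centered Euclidean vectors with $\|\zeta_j\|\le b_j$ satisfy
$$\mathbb P\Big(\Big\|\sum_j\zeta_j\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_jb_j^2}\Big).$$
Their sum therefore has $L^s$ norm at most $C(\sum_jb_j^2)^{1/2}$.

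The groups numbered $i$ are independent of $\vartheta_{i-1}$. Let $m_{t,i}$ be their sizes. By (1), conditionally on $\vartheta_{i-1}=\theta$, the $L^s$ norm of $\xi_i$ is at most
$$C\Big\{\sum_t\frac{4^{t-u}(h^s\|\theta-a_t\|^s+1/K)^2}{m_{t,i}}\Big\}^{1/2}
\le C\Big\{(I-i+1)\nu+\frac{\|\theta-b\|}{\sqrt{\log K}}+\frac1K\Big\}.$$
Here we used $\|\theta-a_t\|^s\le2^{s-1}(\|a_t-b\|^s+R^{s-1}\|\theta-b\|)$, together with $m_{t,i}\ge\ell_t/(I-i+1)^2$ and $m_{t,i}\ge\log K$.

Let $E_i$ be the $L^s$ norm of $\|\vartheta_i-b\|_A$. For large $K$, (7) and Minkowski's inequality yield
$$E_i\le(1-\gamma)E_{i-1}+\|\dot{\mathcal L}(b)\|+C(I-i+1)\nu+C/K .$$
We have $E_0\le CK^2$, $(1-\gamma)^I\le K^{-3}$ for large $K$, and $\sum_{j\ge0}(j+1)(1-\gamma)^j=\gamma^{-2}$. Iterating proves the theorem. ∎

### B. Proof of Theorem 4.2

By (5), $K\le2^T<2K/\mu$, so $T=O(\log K)$. The memory bounds follow from (4) and $M\ge\log^4K$. For large $K$, any sum of Hessians over a subset of the batches, at a common point of $\Theta$, is at most $(K^3+RK/\mu)\mathbf I\preceq K^4\mathbf I$. Thus the upper Hessian bound in Theorem 4.1 always holds.

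**Step 1: The anchors.** Put $z_t=\mathbb E\|a_t-b\|^s$, and let $t<T$. If $d_t(b)<1$, apply Theorem 4.1 to stage $t$, conditionally on the earlier temporary buffers. There $\nu=\rho\|a_t-b\|^s\le\rho R^{s-1}\|a_t-b\|$, so
$$z_{t+1}\le C\{d_t(b)^s+K^{-s}+\rho^sz_t\}. \tag{8}$$
If $d_t(b)=1$, then (8) holds because $z_{t+1}\le R^s$.

Since $\rho\le\log^{-2}K$, the coefficient of $z_t$ is at most $1/4$ for large $K$. Multiply (8) by $2^{t+1}$, sum over $t<T$, and absorb the terms in $z_t$ on the left. This gives
$$\sum_{t\le T}2^{t-T}z_t\le C\Big\{\sum_{t<T}2^{t-T}d_t(b)^s+\frac1K\Big\}.$$
For the analysis only, set $a_{T+1}=\tilde\theta$, which defines $y_T$ and $Y_{T+1}$. The triangle inequality now gives
$$2^{-T}\,\mathbb EY_{T+1}\le C\{V(b)+1/K\}. \tag{9}$$

**Step 2: The allocation.** Since $2\beta>1$, telescoping and Hölder's inequality show that for $t\le T$,
$$2^t\|a_t-\tilde\theta\|^s
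\le\Big\{\sum_{j=t}^T(2\beta)^{-(j-t)/s}\big(\beta^{j-t}y_j\big)^{1/s}\Big\}^s
\le C\sum_{j=t}^T\beta^{j-t}y_j
\le\frac{CY_{T+1}\ell_{t,T}}{M}.$$
In the last inequality, the first sum in (3) covers $j<T$ and the second covers $j=T$. Using (4),
$$h^{2s}\sum_{t\le T}\frac{4^{t-T}\|a_t-\tilde\theta\|^{2s}}{\ell_{t,T}}
\le\frac{Ch^{2s}4^{-T}Y_{T+1}^2}{M^2}\sum_{t\le T}\ell_{t,T}
\le C\big(\rho\,2^{-T}Y_{T+1}\big)^2. \tag{10}$$

**Step 3: The final iteration.** Condition on all temporary buffers. This fixes the anchors and levels. The retained permanent draws are still independent with their original laws, because neither their sampling probabilities nor their deletion depends on their values.

Apply Theorem 4.1 to all stages at the point $\tilde\theta$. The gradient there is zero and $\ddot{\mathcal L}(\tilde\theta)\succeq(\mu^2/2)\mathbf I$. By (10), the conditional expected error is at most $C(\rho2^{-T}Y_{T+1}+1/K)$. Take expectations and use (9). ∎

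### C. Proof of Theorem 4.3

Write $\bar p=p\log(2p)$.

**Step 1: Fluctuations.** For a unit vector $u$, Taylor's theorem gives
$$\|H_ku\|\le\kappa\|\dot L_k^\circ(\theta^*+u/\kappa)-g_k\|+C_k^\circ/(2\kappa).$$
Hence $\mathbb EH_k^2\preceq c_1p\,\mathbf I$ for a constant $c_1$. Obtain $H_k'$ by capping the eigenvalues of $H_k$ at $2\kappa c_1p$. Then $0\preceq H_k-H_k'\preceq H_k^2/(2\kappa c_1p)$, so $\mathbb EH_k'\succeq\mathbf I/(2\kappa)$.

Define
$$Z_k=(C_k^\circ-\mathbb EC_k^\circ,\ g_k-\mathbb Eg_k,\ H_k'-\mathbb EH_k'),$$
and give such triples the maximum of their three norms. Put
$$\Xi(n)=\max_{k\le\min(n,K)}\Big\|\sum_{j\le k}Z_{\pi(j)}\Big\|,$$
and let $\Xi^\circ(n)$ be the same quantity for the identity order.

The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) states that independent centered symmetric $p\times p$ matrices with $\|X_k\|\le L$ and $\|\sum_k\mathbb EX_k^2\|\le w$ satisfy
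$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{2w+2Lx/3}\Big).$$
Integrate this bound for the third component, with $L=Cp$ and $w=Cnp$. Use variances for the first two components. Doob's $L^2$ inequality then gives
$$\mathbb E\,\Xi^\circ(n)^2\le C(n\bar p+\bar p^2). \tag{11}$$

**Step 2: The pooled estimator.** Let $\bar L,\bar g,\bar H$ be the averages of $L_k^\circ,g_k,H_k$. Then $\|\bar g\|=O_p(\sqrt{p/K})$. By (11) and $\bar p=o(K)$, with probability tending to one,
$$\bar H\succeq\mathbf I/(4\kappa),\qquad\Lambda_K\le2\kappa K .$$
On this event the Hessian of $\bar L$ is at least $\mathbf I/(8\kappa)$ throughout $\mathbb B(\theta^*,1/(16\kappa^2))$. In that ball,
$$\bar L(\theta)-\bar L(\theta^*)\ge\frac{\|\theta-\theta^*\|^2}{16\kappa}-\|\bar g\|\,\|\theta-\theta^*\| .$$
The right side is positive on the boundary with probability tending to one. By convexity, $\tilde\theta$ is then unique and interior, and $\|\tilde\theta-\theta^*\|\le16\kappa\|\bar g\|$.

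Also $\mathbb E\operatorname{tr}\sum_kH_k\le CKp^{3/2}=o(K^3)$. Thus (5) holds with $\mu=1/(8\kappa^2)$, with probability tending to one.

Let $w=\Sigma^{-1}v$, so that $\|w\|\le\kappa$. Step 1 gives $\mathbb E\|(\bar H-\Sigma)w\|^2\le Cp/K$. Taylor's theorem gives $\|\bar g+\bar H(\tilde\theta-\theta^*)\|=O_p(p/K)$. Together these yield
$$v^\top(\tilde\theta-\theta^*)=-w^\top\bar g+O_p(p/K). \tag{12}$$

**Step 3: The stages.** Fix $t<T$ and put $\Xi_t=\Xi(2^{t+1})$. The batches of $\mathcal S_t$, together with the first batch having $\Lambda_k>2^t$, are consecutive. Their total weight exceeds $2^{t-1}$, and their positions are at most $2^t+1$. Therefore
$$\kappa(|\mathcal S_t|+1)+2\Xi_t\ge2^{t-1}.$$
It follows that
$$\sum_{k\in\mathcal S_t}\ddot L_k(\theta^*)\succeq\Big(\frac{|\mathcal S_t|}{2\kappa}-2\Xi_t\Big)\mathbf I\succeq\Big(\frac{2^t}{4\kappa^2}-3(\Xi_t+1)\Big)\mathbf I .$$
So the curvature requirement in the definition of $d_t(\theta^*)$ holds whenever $\Xi_t+1\le2^t/(24\kappa^2)$. Moreover, $\|\sum_{k\in\mathcal S_t}\dot L_k(\theta^*)\|\le2^t\delta+2\Xi_t$. In all cases,
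$$d_t(\theta^*)\le\delta+C\min\{1,2^{-t}(\Xi_t+1)\}.$$
Since $s\ge2$ and $2^T\ge K$,
$$V(\theta^*)\le C\delta^s+O_p(p/K)+\frac CK\sum_{t<T}\min\{2^t,\ 2^{-t}(\Xi_t+1)^2\}. \tag{13}$$

If $B=0$, then by (11) each minimum in (13) has expectation at most $C\bar p$. On the event (5), $T\le C\log K$. Hence $V(\theta^*)=O_p(\delta^s+\varepsilon_K)$.

**Step 4: Reordering.** Let $B\ge1$. For $x>0$ we have $\sum_{t\ge0}\min(2^t,2^{-t}x^2)\le4x$, so the sum in (13) is at most $4\{\Xi(K)+1\}$. By the definition of displacement,
$$\Xi(K)\le\Xi^\circ(K)+2\Gamma,\qquad\Gamma=\max_{|U|\le B}\Big\|\sum_{k\in U}Z_k\Big\| .$$
This bound holds simultaneously for all admissible orders.

The norm of a triple $z$ is the supremum of $f(z)$ over the linear functionals $\pm z_1$, $u^\top z_2$ and $\pm u^\top z_3u$, with $\|u\|=1$. Each satisfies $\|f(Z_k)\|_{L^r}\le2\tau$. For $x>0$,
$$\Gamma\le Bx+\sup_f\sum_k(f(Z_k)-x)_+,\qquad\mathbb E(f(Z_k)-x)_+\le(2\tau)^rx^{1-r}.$$

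Let $\epsilon_k$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Section 4.2) states that $\mathbb E\sup_f\sum_k\epsilon_k\psi(f(Z_k))\le\mathbb E\sup_f\sum_k\epsilon_kf(Z_k)$ for $1$-Lipschitz $\psi$. With symmetrization, it gives
$$\mathbb E\Gamma\le Bx+K(2\tau)^rx^{1-r}+2\,\mathbb E\Big\|\sum_k\epsilon_kZ_k\Big\| .$$
The last expectation is at most $2\mathbb E\|\sum_kZ_k\|\le C\sqrt{K\bar p}$. Taking $x=2\tau(K/B)^{1/r}$, we obtain
$$\mathbb E\,\Xi(K)/K\le C\{\tau(B/K)^{1-1/r}+\varepsilon_K\}.$$

**Step 5: Conclusion.** Steps 3 and 4, together with $V(\tilde\theta)\le1$, show that $\min\{V(\theta^*),V(\tilde\theta)\}=O_p(\Delta)$. Apply Theorem 4.2 conditionally on the ordered data. Markov's inequality gives the first claim. Step 2 and (12) give the next two. The last follows from Lindeberg's theorem, since $\mathbb E\bar g=0$. ∎

### D. Proof of Theorem 4.4

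**Part (a).** Round each Taylor coefficient to a multiple of $K^{-C}$ before adding it to the table. Since $p\le K$ for large $K$, a sufficiently large $C$ preserves (1) and (6). When a batch is replayed, recompute the same rounded polynomial, so that (2) stays exactly unbiased.

Round each anchor to a fixed $1/K$-net of $\Theta$. This takes $O(p\log K)$ bits per anchor and changes only the constant in (8). Nodes and levels can be recomputed from the anchors. Stop with an arbitrary output if $\Lambda_k>K^2$, an event of vanishing probability.

The state now has $O(Mq+p^s|\mathcal N_h|\log^2K)$ bits. Choose
$$M=cS/q,\qquad h=\min\Big\{1,\ 5\Big(\frac{p^s\log^3K}{cS}\Big)^{1/p}\Big\},$$
with $c$ small. The state fits in $S$ bits, and the assumed lower bound on $S$ ensures $M\ge\log^4K$. The bound on $\rho$ follows because $p^{1/p}$ is bounded.

**Part (b).** The early batches will encode information at many locations in $\Theta$, and the late batches will select one location. We may assume $\Delta_0>0$.

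*Step 1: A code.* Let $J=400S$, $m=\lceil16S/q\rceil$ and $D=2^{\lfloor q/2\rfloor}$. The hypotheses imply $q\ge18$ and $m\le17S/q\le S$.

At most $2^mD^{m/2}$ words of $[D]^m$ lie within Hamming distance $m/2$ of a given word. Also $(D/4)^{m/2}\ge2^{mq/8}\ge2^{S+1}$. A greedy choice therefore gives a set $\mathcal X\subset[D]^m$ of $2^{S+1}$ words with pairwise distances at least $m/2$.

Choose independent uniform vectors $\omega(i,d)\in\{-1,1\}^J$ for $(i,d)\in[m]\times[D]$, and put $\bar\omega(x)=m^{-1}\sum_i\omega(i,x_i)$. For distinct $x,x'\in\mathcal X$, the quantity $m\{\bar\omega_j(x)-\bar\omega_j(x')\}$ is a sum of at least $m$ independent signs. By the Paley–Zygmund inequality,
$$|\bar\omega_j(x)-\bar\omega_j(x')|\ge\frac1{2\sqrt m} \tag{14}$$
has probability at least $3/16$, independently over $j$. By Hoeffding's inequality, the probability that (14) holds for at most $J/8$ indices is at most $e^{-J/128}$. Since $2^{2S+1}e^{-J/128}<1$, we can fix $\omega$ so that every pair satisfies (14) for more than $J/8$ indices.

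*Step 2: The loss.* If $\delta^s\ge(B/K)^{1-1/r}$, which we call the drift case, set
$$\varrho=\delta,\qquad\alpha=\lfloor K/2\rfloor/K,\qquad\lambda=1 .$$
Otherwise, in the reordering case, set
$$\varrho=1,\qquad\alpha=B/(2K),\qquad\lambda=\alpha^{-1/r}.$$
In both cases $\alpha\le1/2$, $\alpha\le\alpha\lambda\le1$ and $\alpha\lambda\varrho^s\ge\Delta_0/6$.

Let $\Theta=\mathbb B(0,2)$ and $\eta=\varrho J^{-1/p}/4$. By comparing volumes, there are points $c_1,\dots,c_J\in\mathbb B(0,\varrho/2)$ at pairwise distances greater than $2\eta$.

Fix a smooth function $\chi$ equal to one on $(-\infty,1/4]$ and to zero on $[1,\infty)$. Put $\phi(z)=az_1\chi(\|z\|^2)$. By the chain rule, $a=a(s)\in(0,1]$ can be chosen independently of $p$ so that the derivatives of $\phi$ of orders $1,\dots,s+1$ have operator norm at most one. For $w\in[-1,1]^J$, define
$$f_w(\theta)=\eta^{s+1}\sum_jw_j\,\phi\big((\theta-c_j)/\eta\big).$$
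The summands have disjoint supports, so $f_w$ obeys the same derivative bounds. On $\mathbb B(c_j,\eta/2)$ its gradient is $a\eta^sw_je_1$.

An *early* batch $(i,d,\zeta)$ and a *late* batch $(j,\zeta)$, with $\zeta=\pm1$, have the respective losses
$$\lambda\big\{\tfrac12\|\theta\|^2+f_{\omega(i,d)}(\theta)\big\}+\zeta\theta_1,\qquad
\tfrac12\Big\|\theta-\Big(1+\frac{\alpha\lambda}{1-\alpha}\Big)c_j\Big\|^2+\zeta\theta_1 .$$
They satisfy Assumption 4.1 with constants $\lceil\lambda\rceil$ and $1$. There are $2(mD+J)\le400S\,2^{q/2}\le2^q$ possible batches.

*Step 3: The streams.* The family is indexed by $(x,j)\in\mathcal X\times[J]$. An early batch is $(i,x_i,\zeta)$ and a late batch is $(j,\zeta)$, with independent uniform $i$ and $\zeta$.

In the drift case, the first $\lfloor K/2\rfloor$ batches are early, the rest are late, and the order is unchanged. In the reordering case, each batch is independently early with probability $\alpha$. If there are at most $B$ early batches, the adversary moves them to the front. This has displacement at most $B$, and by Markov's inequality it happens with probability at least $1/2$. Otherwise the order is unchanged.

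In both cases the average expected gradient is $(\alpha\lambda+1-\alpha)(\theta-c_j)+\alpha\lambda\nabla f_{\bar\omega(x)}(\theta)$. It vanishes at
$$\theta^*(x,j)=c_j-\frac{\alpha\lambda\,a\eta^s\,\bar\omega_j(x)}{\alpha\lambda+1-\alpha}\,e_1, \tag{15}$$
because the denominator lies in $[1,2]$ and this point is within $\eta^s\le\eta/4$ of $c_j$.

We check the assumptions. We have $\|\theta^*\|\le1$, and each Hessian at $\theta^*$ is $\lambda\mathbf I$ or $\mathbf I$. On $\Theta$, the Lipschitz constant, gradient norm and Hessian norm are at most $4\lambda$ for early batches and at most $5$ for late ones. Since $\lambda=1$ in the drift case and $\alpha\lambda^r=1$ in the reordering case, $\kappa=\tau=9$ is admissible. The drift is zero in the reordering case, and at most $\varrho/2+2\eta^s\le\delta$ in the drift case.

For Remark 4.4, note that the signs $\zeta$ give $\sigma_{e_1}^2\ge1/4$. Lindeberg's condition holds if $\lambda=o(\sqrt K)$. This is automatic in the drift case. In the reordering case it follows from $B\to\infty$, which is necessary for the lower bound to be of larger order than $K^{-1/2}$.

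*Step 4: Counting states.* Put $\epsilon=\alpha\lambda a\eta^s/(8\sqrt m)$. Then $\epsilon\ge c\Delta_0\sqrt{q/S}\,S^{-s/p}$. Say that the algorithm fails if its first coordinate has error at least $\epsilon$. By (15), whenever (14) holds, the first coordinates of $\theta^*(x,j)$ and $\theta^*(x',j)$ differ by at least $2\epsilon$.

Draw $(x,j)$ uniformly. Condition on the algorithm's seed, the early and late labels, and all indices $i$ and signs $\zeta$. These are independent of $(x,j)$. In the reordering case, restrict to the event that there are at most $B$ early batches. The state after the early batches is then a function of $x$, and the output is a function of that state and $j$.

Call $x$ good if the algorithm fails for at most $J/16$ values of $j$. Two good words cannot share a state. If they did, some $j$ would satisfy (14) with neither word failing, although their outputs coincide.

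Hence at most $2^S$ of the $2^{S+1}$ words are good, and the conditional failure probability is at least $1/32$. The unconditional failure probability is at least $1/64$, so the same holds for some fixed $(x,j)$. ∎
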